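# On the size of the corrections in the leveling process of Diliberto and Straus

Claude

*Autonomous unpublished manuscript*

**1. The problems.** Write $R=I_x\times I_y$ for the closed unit square and $\|\cdot\|$ for the supremum norm. To approximate a bounded real function $z$ on $R$ by sums $f(x)+g(y)$, Diliberto and Straus [4] introduced the *leveling process*

$$z_1=z,\qquad z_{2n}=z_{2n-1}-g_n,\qquad z_{2n+1}=z_{2n}-h_n,$$

$$g_n(x)=\tfrac12\Big[\sup_y z_{2n-1}+\inf_y z_{2n-1}\Big],\qquad h_n(y)=\tfrac12\Big[\sup_x z_{2n}+\inf_x z_{2n}\Big].$$

We call $g_n$ and $h_n$ the *corrections*. Theorem 6 of [4] states that $\|g_n\|\le(2+\epsilon)\|z\|/\log_2 n$ for large $n$. Its authors doubted that this is best possible, having found geometric decay in all their examples. This leaves two problems.

*Problem* (A): Find the order of the supremum of $\|g_n\|$ over all continuous $z$ with $\|z\|\le1$.

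*Problem* (B): Find the rates of decay of $\|g_n\|$ which hold for every continuous $z$.

We solve both. The order in (A) is $n^{-1/2}$. Every continuous function satisfies $\|g_n\|=o(n^{-1/2})$, and the factor $o(1)$ can tend to zero as slowly as we please. For bounded discontinuous functions that factor need not tend to zero.

Aumann [2] proved that $z_n$ converges uniformly when $z$ is continuous; see also [8]. This is the only theorem about the process that we shall use without proof. Examples of slow convergence go back to von Golitschek and Cheney [5], and we do not claim the failure of the geometric rate as new. For a fixed matrix, a theorem of Voráček and Werner [10, Theorem 2.9] shows that the corrections fall below $\epsilon$ within $O(1/\epsilon)$ sweeps, with a constant depending on the matrix. The best published bound known to us which is uniform in $z$ is still the logarithmic one. A logarithmic bound also appears in [1] for the related recursion of the tug-of-war game of [9]. The $n^{-1/2}$ estimate for averaged nonexpansive maps [3] does not apply directly, since leveling involves no averaging with the identity.

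**2. The role of the displacement.** Our results are governed by the functional

$$\delta[z]=\sup_{m,n}\|z_m-z_n\|,$$

which we call the *displacement* of $z$. The norms $\|z_n\|$ do not increase, so $\delta[z]\le2\|z\|$. Also $\|g_n\|$ and $\|h_n\|$ are at most $\min\{\|z\|,\delta[z]\}$.

THEOREM 1. *For every bounded $z$ and every $n\ge1$,*

$$\|g_n\|\le 90\sqrt{\|z\|\,\delta[z]/n}.$$

*If $z$ is continuous, then $\|g_n\|=o(n^{-1/2})$.*

THEOREM 2. *There is an absolute constant $c>0$ such that, whenever $0<\delta\le M$ and $n\ge1$, some continuous $z$ satisfies*

$$\|z\|\le M,\qquad \delta[z]\le\delta,\qquad \|g_n\|\ge c\min\big\{\delta,\sqrt{M\delta/n}\big\}.$$

THEOREM 3. *For every positive sequence $\epsilon_n\to0$ there is a continuous $z$ with $\|g_n\|\ge\epsilon_n n^{-1/2}$ for all $n$. There is also a bounded $z$ with $\|g_n\|\ge n^{-1/2}$ for all $n$.*

Thus the worst case is determined up to a constant factor in all three parameters $n$, $M$, $\delta$. Theorem 2 with $\delta=M=1$ gives the lower bound in Problem (A).

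The difficulty in the lower bounds is that on a square the partial sums of the corrections are bounded (Lemma 1). Corrections of size $n^{-1/2}$ therefore cannot keep their sign at one point for much more than $\sqrt n$ steps. We shall construct a wave of period about $\sqrt n$ which keeps its amplitude for $n$ steps.

We first rewrite the process. Everything in this section and the next holds on the product of any two nonempty sets. Put $M=\|z\|$ and

$$u_0=0,\qquad u_{2n-1}=g_1+\dots+g_n,\qquad u_{2n}=-(h_1+\dots+h_n).$$

Regard $I_x$ and $I_y$ as disjoint, and set $\zeta(x,y)=z(x,y)$, $\zeta(y,x)=-z(x,y)$. Let $s\ge1$, let $\xi$ belong to the interval on which $u_s$ is defined, and let $\xi'$ belong to the other. At the corresponding point of $R$,

$$(-1)^{s+1}z_{s+1}=\zeta(\xi,\xi')+u_{s-1}(\xi')-u_s(\xi).\tag{1}$$

Denote by $P_s(\xi)$ and $N_s(\xi)$ the supremum and infimum over $\xi'$ of $\zeta(\xi,\xi')+u_{s-1}(\xi')$. Then

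$$P_s=u_s+r_s,\qquad N_s=u_s-r_s,\qquad\text{where } 0\le r_s\le M.\tag{2}$$

Finally, put $D^j_s=u_{s+2j}-u_s$. Both $P_{s+2j}-P_s$ and $N_{s+2j}-N_s$ lie between $\inf D^j_{s-1}$ and $\sup D^j_{s-1}$. Hence $\sup D_s^j$ is nonincreasing in $s$, and $\inf D_s^j$ is nondecreasing. In particular $\|g_n\|\ge\|h_n\|\ge\|g_{n+1}\|$ for $n\ge2$, so the two sequences of corrections decay at the same rate.

LEMMA 1. *For all $s,j\ge0$ we have $D^j_s\le\delta[z]$.*

*Proof.* Put $w_s=u_s-u_{s-2}$ and $a=\lim_s\sup w_s$. We show that $a\le0$ by tracing the process backward, as in [4, §3].

Fix $k$ and $\epsilon>0$. Take $t\ge k+3$ so large that $w_s\le a+\epsilon$ for $s\ge t-k-1$, and start at a point where $w_t\ge a-\epsilon$. Suppose that $t-k<s\le t$ and $w_s(\xi)\ge a-\epsilon'$. Since $N_s-N_{s-2}\le a+\epsilon$, we have $P_s(\xi)-P_{s-2}(\xi)\ge a-2\epsilon'-\epsilon$. Choose $\xi'$ with $\zeta(\xi,\xi')+u_{s-1}(\xi')\ge P_s(\xi)-\epsilon$. Then

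$$w_{s-1}(\xi')\ge a-2\epsilon'-2\epsilon,$$

$$r_{s-1}(\xi')\ge u_{s-1}(\xi')+\zeta(\xi,\xi')-u_{s-2}(\xi)\ge r_s(\xi)+w_s(\xi)-\epsilon.$$

After $k$ such steps we find $M\ge ka-C_k\epsilon$, where $C_k$ depends only on $k$. As $\epsilon$ and $k$ are arbitrary, $a\le0$.

For $t\ge s$ we have $\inf D_s^j\le\inf D_t^j\le j\sup D_t^1$. Hence $\inf D^j_s\le0$ for all $s$ and $j$. By (1), a value of $D^j_s$ and a value of $D^j_{s+1}$ differ by at most $\delta[z]$, and the lemma follows.

**3. The upper bound.** We compare the process at two times, and show that the comparison obeys a discrete heat inequality in the time lag. Doubling a variable and using a concave barrier is a device of Ishii and Lions [7].

Fix $0<\eta\le\frac12$. For $s\ge1$ and $j\ge0$ put

$$\Omega_s(j)=\sup\,[\,u_{s+2j}-u_s+\eta r_s\,],\qquad A_s(j)=\sup\,[\,P_{s+2j}-P_s+\eta r_s\,].$$

LEMMA 2. *For $s\ge2$ and $j\ge1$,*

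$$(1+\eta)A_s(j)\le(1-\eta)\Omega_{s-1}(j)+\eta A_{s-1}(j)+\eta\,\Omega_s(j-1),\tag{3}$$

$$(2-\eta)\Omega_s(j)\le(1-\eta)\big[A_s(j)+\Omega_{s-1}(j)\big]+\eta A_{s-1}(j+1).\tag{4}$$

*Proof.* Put $t=s+2j$, fix $\xi,\xi'$, and write $\zeta=\zeta(\xi,\xi')$. Functions whose subscript has the parity of $s$ are evaluated at $\xi$, and the others at $\xi'$. By (2),

$$\begin{aligned}
&(1-\eta)[u_{t-1}-u_{s-1}+\eta r_{s-1}]+\eta[P_{t-1}-P_{s-1}+\eta r_{s-1}]+\eta[u_{t-2}-u_s+\eta r_s]\\
&\qquad-(1+\eta)[\zeta+u_{t-1}-P_s+\eta r_s]\\
&\quad=(P_s-\zeta-u_{s-1})+\eta(u_{t-2}-\zeta-N_{t-1}).
\end{aligned}$$

Both terms on the right are nonnegative, the second because $\zeta(\xi',\xi)=-\zeta$. Taking the supremum over $\xi'$ and $\xi$ gives (3). Similarly,

$$\begin{aligned}
&(1-\eta)[P_t-P_s+\eta r_s]+(1-\eta)[u_{t-1}-u_{s-1}+\eta r_{s-1}]+\eta[P_{t+1}-P_{s-1}+\eta r_{s-1}]\\
&\qquad-(2-\eta)[u_t-u_s+\eta r_s]\\
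&\quad=(1-\eta)(\zeta+u_{t-1}-N_t)+\eta(P_{t+1}+\zeta-u_t)-(\zeta+u_{s-1}-N_s).
\end{aligned}$$

The first two terms on the right are nonnegative. For each $\xi$, the last can be made arbitrarily small by the choice of $\xi'$. This gives (4).

Let $H(s;a,\beta)$ be the assertion that $D^j_s\le\beta+aj$ for all $j\ge0$. It remains true when $s$ is increased.

LEMMA 3. *Let $a\ge0$ and $0<\beta\le2M$, and let $m$ be a positive integer. Then $H(s_0;a,\beta)$ implies*

$$H\big(s_0+m+1;\ a+10\sqrt{\beta M/m},\ \beta/4\big).$$

*Proof.* Take $\eta=\beta/(4M)$. If $a\ge M$, the conclusion follows from $D_s^j\le Mj$. If $\eta m\le4$, it follows from $10\sqrt{\beta M/m}\ge\beta$. Assume therefore that $a<M$ and $\eta m>4$. Put

$$\lambda=\frac{2}{\sqrt{\eta m}},\qquad q=1-\lambda,\qquad \kappa=1+\frac1m,\qquad \alpha=1-\eta+\frac\eta q.$$

Note that $\alpha q\le1$.

We use two explicit pairs $(\Omega,A)$, with time index $i$. For any constant $K$, the pair $\big(K+aj,\ K+a(j-\eta)\big)$ satisfies (3) and (4) with equality. The pair $(\kappa^iq^j,\ \alpha\kappa^{i-1}q^j)$ also satisfies (3) and (4). Indeed, for this pair (3) reduces to $\alpha/\kappa\le1/q$, while (4) reads

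$$(2-\eta)\kappa\le(1-\eta)(\alpha+1)+\eta\alpha q/\kappa.$$

Here the right side is at least

$$2-\eta+\eta(1-\eta)\lambda^2/q-\eta(\kappa-1),$$

and $\eta(1-\eta)\lambda^2/q\ge\eta\lambda^2/2=2(\kappa-1)$, which suffices.

Consequently, for $B>0$ the pair

$$\overline\Omega_i(j)=K+aj-B\kappa^iq^j,\qquad \overline A_i(j)=K+a(j-\eta)-B\alpha\kappa^{i-1}q^j$$

satisfies (3) and (4) with the inequalities reversed. Choose

$$B=\frac{5\beta}{4(\kappa^m-1)},\qquad K=B+\frac{3\beta}2,$$

so that $K-B\kappa^m=\beta/4=\eta M$. We claim that, for $s=s_0+1+i$ and $0\le i\le m$,

$$\Omega_s(j)\le\overline\Omega_i(j)\quad(j\ge0),\qquad A_s(j)\le\overline A_i(j)\quad(j\ge1).$$

For $j=0$ this holds because $\Omega_s(0)\le\eta M$. For $i=0$ and $j\ge1$, the left sides are at most $5\beta/4+aj$ by hypothesis, and the right sides are at least this large because $\eta a\le\beta/4$. The other cases follow by induction on $i$ and, for each $i$, on $j$, using first (3) and then (4).

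Now take $i=m$. Since $\kappa^m\ge2$, we have $B\kappa^m\le5\beta/2$. Therefore

$$D^j_s\le\frac\beta4+aj+B\kappa^m(1-q^j)\le\frac\beta4+\Big(a+\frac{5\beta\lambda}2\Big)j,$$

and $5\beta\lambda/2=10\sqrt{\beta M/m}$.

*Proof of Theorem 1.* Write $\delta=\delta[z]$. We may assume $\delta>0$ and $n\ge3$, since $\|g_n\|\le\sqrt{M\delta}$ always. Let $l\ge0$ be the largest integer with $3\cdot2^l\le2n-3$; then $2^l>n/6$.

Lemma 1 gives $H(0;0,\delta)$. Apply Lemma 3 with $\beta=4^{-i}\delta$ and $m=2^{l-i}$ for $i=0,\dots,l$ in turn. This advances $s$ by $2^{l+1}+l\le3\cdot2^l$. Hence

$$g_n=D^1_{2n-3}\le4^{-l-1}\delta+10\sqrt{M\delta}\;2^{-l/2}\sum_{i\ge0}2^{-i/2}\le35\sqrt{M\delta}\;2^{-l/2}\le90\sqrt{M\delta/n}.$$

The same argument for $-z$ bounds $-g_n$.

Applying this estimate to $z_{2m+1}$ in place of $z$, we obtain

$$\limsup_{n\to\infty}\sqrt n\,\|g_n\|\le90\sqrt{M\,\delta[z_{2m+1}]}.\tag{5}$$

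For continuous $z$, the right side tends to zero with $1/m$ by Aumann's theorem.

**4. Reduction to games.** By a *game* on a set $S$ we mean a bounded function $\varphi$ on $S\times S$. Its *orbits* are the sequences $v_{s+1}=Tv_s$ of bounded functions on $S$, where

$$Tv(\xi)=\tfrac12\Big[\sup_{\xi'}\big(\varphi(\xi,\xi')+v(\xi')\big)+\inf_{\xi'}\big(-\varphi(\xi',\xi)+v(\xi')\big)\Big].$$

This is a tug-of-war recursion in the sense of [9], with payoffs attached to the moves. The operator $T$ is nonexpansive, so $\|v_s-v_{s-2}\|$ does not increase with $s$. We show that the leveling process can imitate a bounded orbit.

LEMMA 4. *Let $|\varphi|\le M$, and let $(v_s)$ be an orbit with $|v_s|\le\epsilon$ for all $s$. Suppose that either*

(i) *$S$ is a compact subset of $[0,1]$, and $\varphi$ and $v_0$ are continuous; or*

(ii) *$S$ is countable.*

*Then there is a function $z$ on $R$, continuous in case* (i), *such that*

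$$\|z\|\le22M+14\epsilon,\qquad\delta[z]\le10\epsilon,\qquad\|g_n\|\ge\|v_{2n}-v_{2n-2}\|\quad(n\ge1).$$

*Proof.* We first replace $S$ by $[0,1]$. In case (ii), obtain $\varphi'$ and $v'_s$ by composing $\varphi$ and $v_s$ with a map of $[0,1]$ onto $S$.

In case (i), extend $\varphi$ to a continuous $\tilde\varphi$ on $[0,1]^2$ with $|\tilde\varphi|\le M$. Let $\xi^*$ be a point of $S$ nearest to $\xi$, and let $m(\xi)$ be the modulus of continuity of $\tilde\varphi$ evaluated at $|\xi-\xi^*|$. The function $m$ is continuous, vanishes on $S$, and is at most $2M$. Put

$$\varphi'(\xi,\xi')=\tilde\varphi(\xi,\xi')-2m(\xi)-2m(\xi').$$

For $s\ge1$ and $\xi\in[0,1]$, define $v'_s(\xi)$ by the formula for $Tv_{s-1}(\xi)$, with $\varphi'$ in place of $\varphi$ and with $\xi'$ still restricted to $S$. The terms $\mp2m(\xi)$ cancel. Thus $v_s'$ is a continuous extension of $v_s$, and $|v'_s(\xi)-v_s(\xi^*)|\le m(\xi)$. It follows that

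$$\varphi'(\xi,\xi')+v_s'(\xi')\le\varphi'(\xi,\xi'^*)+v_s(\xi'^*),$$

and the corresponding inequality holds for the infimum. The new points $\xi'$ therefore change neither extremum, and $(v'_s)_{s\ge1}$ is an orbit of $\varphi'$ on $[0,1]$.

In both cases $|\varphi'|\le9M$, $|v'_1|\le M+\epsilon$, and $|v_s'-v_1'|\le E$, where $E=2\epsilon$. Put

$$\psi(\xi,\xi')=\varphi'(\xi,\xi')+v'_1(\xi')-v'_1(\xi)+11M+10\epsilon,\qquad w_s=v'_{s+1}-v'_1.$$

Then $(w_s)$ is the orbit of $\psi$ with $w_0=0$. Moreover $|w_s|\le E$ and $4E\le\psi\le K$, where $K=22M+12\epsilon$.

Next let $X=[0,1]\times[-1,1]$. For points $(\xi,\lambda)$ and $(\xi',\lambda')$ of $X$, write $\ell=K(1-|\lambda|)$ and $\ell'=K(1-|\lambda'|)$, and define

$$Z\big((\xi,\lambda),(\xi',\lambda')\big)=\begin{cases}\ \ \,(\psi(\xi,\xi')-\ell-\ell')_+&\text{if }\lambda\lambda'\ge0,\\ -(\psi(\xi',\xi)-\ell-\ell')_+&\text{if }\lambda\lambda'\le0.\end{cases}$$

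Both expressions vanish when $\lambda\lambda'=0$, so $Z$ is continuous in case (i). We claim that the functions $u_s$ of §2, formed for $Z$, satisfy

$$|u_s|\le E,\qquad u_s(\xi,\lambda)=w_s(\xi)\quad\text{whenever }\ell\le2E.\tag{6}$$

This is true for $s=0$. Assume it for $s-1$; then $|u_{s-1}(\xi',\lambda')-w_{s-1}(\xi')|\le\ell'$ everywhere. Let $P$ and $N$ be the supremum and infimum in the formula for $w_s(\xi)=Tw_{s-1}(\xi)$. At either parity of $s$, the kernel $\zeta$ equals the first expression in the definition of $Z$ for one sign of $\lambda'$, and the second for the other sign. Hence at $(\xi,\lambda)$ we have

$$P-\ell\le P_s\le\max\{P-\ell,E\},\qquad\min\{N+\ell,-E\}\le N_s\le N+\ell,$$

where the first and last inequalities come from $\lambda'=\pm1$.

If $\ell\le2E$, then $P-\ell\ge E$ and $N+\ell\le-E$, so $u_s=w_s$. For arbitrary $\ell$, the choice $\lambda'=0$ gives $N_s\le E$. Thus $P_s+N_s\le\max\{P+N,2E\}\le2E$, and similarly $P_s+N_s\ge-2E$. This proves (6).

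By (1) and (6), $\delta[Z]\le8\epsilon$. For $n\ge2$, the correction $g_n$ equals $v'_{2n}-v'_{2n-2}$ on the line $\lambda=1$. Adding to $Z$ a suitable one of the constants $\pm2\epsilon$ makes $\|g_1\|\ge2\epsilon\ge\|v_2-v_0\|$, and changes no other correction. Finally, compose in each variable with a Peano curve mapping $[0,1]$ onto $X$. This changes no supremum or infimum, and gives the required $z$.

**5. The traveling wave.** The following construction is the source of all our lower bounds.

LEMMA 5. *For any integers $k\ge2$ and $L\ge1$ there is a game on a finite set, with $|\varphi|\le2\cdot10^5L$, which has an orbit satisfying $|v_s|\le2$ for all $s$ and*

$$\|v_{2n}-v_{2n-2}\|\ge\frac1{32k}\qquad(1\le n\le Lk^2/2).\tag{7}$$

A position will have three coordinates $(\tau,p,b)$, and the orbit will stay close to a wave $f(\tau+s\omega)$ at the relevant positions. Moves which advance $\tau$ by $\omega$ would carry this wave without loss. But the two terms of $T$ involve the same function $\varphi$, so every move can also be made backward, and backward moves damp the wave. Letting $b$ increase along the moves makes the backward moves unprofitable. A fixed increase of order $\omega$ would exhaust the range of $b$ too soon. We therefore use $p$ as a price which follows the slope of the wave, and which changes with each trade as in a market scoring rule [6]. The necessary mean increase of $b$ then drops to order $\omega^2$.

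*Proof.* Put

$$\omega=\frac\pi{2k},\qquad\Delta=\frac\omega{10L},\qquad B=10^5L,\qquad f(t)=\frac{\cos t}{32}.$$

The set $S$ consists of one special point $*$ and of the *ordinary* points $(\tau,p,b)$, where

$$\tau\in\Delta\mathbb Z/2\pi\mathbb Z,\qquad p\in\Delta\mathbb Z\cap[-1,1],\qquad b\in\Delta^2\mathbb Z\cap[-B,B].$$

*The moves.* Each move has a sign $\sigma=\pm1$ and a payoff. For $d\in\Delta\mathbb Z$ write $Q=d^2+\omega^2$. There are three kinds of moves.

(a) A *direct* move of sign $\sigma$ leads from $(\tau,p,b)$ to $(\tau+\omega+\sigma d,\ p+d,\ b+2\sigma\omega p+9Q)$, provided this point is in $S$. Its payoff is $\sigma(b-pd-d^2/2)$.

(b) Each direct move gives a *reversed* move from its end to its beginning, with the opposite sign and the opposite payoff.

(c) For each $\sigma$ there are moves of sign $\sigma$ from $(\tau,p,b)$ to $*$ and from $*$ to $(\tau,p,b)$, with payoff $\sigma(b-1)$. There is also a move of sign $\sigma$ from $*$ to $*$, with payoff $\sigma(B+1)$.

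Let $\varphi(\xi,\xi')$ be the largest payoff of a positive move from $\xi$ to $\xi'$, or $-B-3$ if there is none. Then $-\varphi(\xi',\xi)$ is the smallest payoff of a negative move from $\xi$ to $\xi'$, or $B+3$ if there is none.

Every move of sign $\sigma$ between ordinary points has the form

$$(\tau,p,b)\longrightarrow(\tau+\omega+\theta,\ p+d,\ b+2\sigma\omega p+\beta),\qquad\text{with payoff }\ \sigma(b-\gamma)-p\theta,\tag{8}$$

where $\theta,\beta,\gamma$ are as follows.

| | $\theta$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| direct | $\sigma d$ | $9Q$ | $d^2/2$ |
| reversed | $-2\omega-\sigma d$ | $2\sigma\omega d-9Q$ | $9Q-d^2/2-2\sigma\omega d$ |

The second row is obtained by reversing the direct move of sign $-\sigma$ and parameter $-d$. Since $|d|\le2$ and $\omega<1$, we have

$$Q\le5,\qquad\theta^2\le5Q,\qquad|\beta|\le10Q,\qquad|\gamma|\le11Q.$$

In particular $|\varphi|\le2B$. Also $\gamma\ge7Q$ for reversed moves. Hence $|\theta|-\gamma\le\frac12$ for both kinds, and $\sigma$ times the payoff in (8) is at most $b+\frac12$.

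*The orbit is bounded.* Let $v_0(\tau,p,b)=f(\tau)$ and $v_0(*)=0$. Suppose that $|v_s|\le2$ and $v_s(*)=0$. At $*$ the two extrema in $Tv_s$ are $\pm(B+1)$, so $v_{s+1}(*)=0$. At $(\tau,p,b)$ the supremum lies in $[b-1,\,b+\frac52]$ and the infimum lies in $[-b-\frac52,\,-b+1]$. So $|v_{s+1}|\le2$, and both properties hold for all $s$.

*The orbit follows the wave.* Put

$$\eta=9/B^2,\qquad\nu=100/B,\qquad\rho=\nu\omega^2+\Delta^2/8.$$

For an ordinary point and a time $s$, write $t=\tau+s\omega$ and $e=f'(t)-p$. We claim that

$$|v_s(\tau,p,b)-f(t)|\le e^2/8+\eta b^2+s\rho.\tag{9}$$

The reflection $p\mapsto-p$ takes each move to a move of opposite sign and payoff. Hence $-v_s(\tau,-p,b)$ is the orbit obtained from $-f$. It is therefore enough to prove

$$v_s\ge U_s:=f(t)-e^2/8-\eta b^2-s\rho,$$

using only the bounds $|f|,|f'|,|f''|\le\frac1{32}$.

This inequality is clear for $s=0$. It is also clear when $|b|\ge B/2$, for then $U_s<-2$. Let $s\ge1$ and $|b|<B/2$, and assume the inequality at time $s-1$.

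At the end of a move (8), and at time $s-1$, the value of $t$ has become $t+\theta$. The value of $e$ has become a number $e'$ with $|e'-(e-d)|\le|\theta|/32$. Taylor's formula gives

$$f(t+\theta)-e'^2/8\ge f(t)+f'(t)\theta-(e-d)^2/4-\theta^2/32.$$

Furthermore $2|b\beta|\le10BQ$ and $(2\sigma\omega p+\beta)^2\le8\omega^2+200Q^2\le1008Q$. Hence

$$\eta(b+2\sigma\omega p+\beta)^2\le\eta b^2+4\sigma\eta\omega pb+\nu Q.$$

Thus the payoff of the move, plus the value of $v_{s-1}$ at its end, is at least

$$\sigma(b-4\eta\omega pb)+f(t)-\eta b^2-(s-1)\rho+F,\tag{10}$$

where

$$F=e\theta-\sigma\gamma-(e-d)^2/4-\theta^2/32-\nu Q.$$

We estimate $F$ in three cases, using $\nu\le\frac1{32}$ and $d^2\le2e^2+2(e-d)^2$.

First take the positive direct move for which $d$ is a multiple of $\Delta$ nearest to $e$. This move exists: $p+d$ is a multiple of $\Delta$ nearest to $f'(t)$, so $|p+d|\le\frac1{16}$, and $b$ changes by less than $50$. For this move,

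$$F\ge\frac{e^2}2-\frac34(e-d)^2-\frac{d^2}{16}-\nu\omega^2\ge\frac{3e^2}8-\frac{\Delta^2}4-\nu\omega^2.\tag{11}$$

Second, for every negative direct move,

$$F\ge-\frac{e^2}2+\frac{(e-d)^2}4-\frac{d^2}{16}-\nu\omega^2\ge-\frac{5e^2}8-\nu\omega^2.\tag{12}$$

Third, for every negative reversed move we have $\theta=d-2\omega$, and

$$\begin{aligned}
e\theta+\gamma-\frac{(e-d)^2}4+\frac{e^2}2&=\frac{e^2}4+e\Big(\frac{3d}2-2\omega\Big)-\frac{3d^2}4+2\omega d+9Q\\
&\ge9Q-3d^2+8\omega d-4\omega^2\ \ge\ Q.
\end{aligned}$$

Since $\theta^2/32+\nu Q\le Q$, the final bound in (12) holds for these moves too.

The remaining terms in the infimum defining $v_s$ come from the move to $*$ and from pairs joined by no negative move. They are at least $-b+1$. This exceeds (10) with $\sigma=-1$ and any $F\le0$, because $4\eta|b|+\frac1{32}<1$.

We have now bounded the supremum from below by (10) and (11), and the infimum from below by (10) and (12). On averaging, the terms $\pm(b-4\eta\omega pb)$ cancel, and we obtain

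$$v_s\ge f(t)-\eta b^2-(s-1)\rho-\frac{e^2}8-\frac{\Delta^2}8-\nu\omega^2=U_s.$$

This proves (9).

*The size of the increments.* Apply (9) at the point $(0,0,0)$ and at the times $s=2kj$, $0\le j\le Lk$. Here $t=\pi j$ and $e=0$, while

$$s\rho\le2Lk^2\rho=\frac{\pi^2}2\Big(\frac1{1000}+\frac1{800L}\Big)<\frac1{64}.$$

Hence $(-1)^jv_{2kj}(0,0,0)\ge\frac1{64}$. The last two of these values differ by at least $\frac1{32}$. So $\|v_{2n}-v_{2n-2}\|\ge1/(32k)$ for some $n>Lk^2-k$. These norms do not increase, and $Lk^2-k\ge Lk^2/2$. This gives (7).

*Proof of Theorem 2.* Let $L=\lfloor M/\delta\rfloor$, and let $k$ be the least integer $k\ge2$ with $Lk^2\ge2n$. Since $L\ge M/(2\delta)$, we have

$$k\le4\max\big\{1,\sqrt{n\delta/M}\big\}.$$

Regard the finite set of Lemma 5 as a subset of $[0,1]$, and apply Lemma 4. We obtain a continuous $z$ with

$$\|z\|\le CL,\qquad\delta[z]\le C,\qquad\|g_n\|\ge\frac1{32k},$$

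where $C$ is an absolute constant. The function $(\delta/C)z$ has the required properties, with $c=1/(128C)$.

**6. A single function for all $n$.** We combine waves of all dyadic periods.

*Proof of Theorem 3.* For $i\ge1$, take the game and orbit of Lemma 5 with $L=1$ and $k=2^i$, and divide both by $2\cdot10^5$. This gives $S_i$, $\varphi_i$ and $(v^i_s)$ with $|\varphi_i|\le1$ and $|v^i_s|\le1$. By (7), there is an absolute constant $c_1>0$ such that

$$\|v^i_{2n}-v^i_{2n-2}\|\ge c_1n^{-1/2}\qquad(4^{i-1}/2<n\le4^i/2).\tag{13}$$

These ranges cover all $n\ge1$.

Place $S_i$ in the interval $\big(1/(i+1),\,1/i\big)$, and let $S$ be the compact set consisting of $0$ and all the $S_i$. Put $\lambda_i=\sup\{\epsilon_n:n>4^{i-1}/2\}$. Define $\lambda=\lambda_i$ on $S_i$ and $\lambda(0)=0$; this function is continuous on $S$. Define

$$\varphi(\xi,\xi')=\begin{cases}\lambda_i\varphi_i(\xi,\xi')&\text{if }\xi,\xi'\text{ lie in the same }S_i,\\-3\max\{\lambda(\xi),\lambda(\xi')\}&\text{otherwise.}\end{cases}$$

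Let $v_s=\lambda_iv_s^i$ on $S_i$, and $v_s(0)=0$. The functions $\varphi$ and $v_s$ are continuous, because $\lambda_i\to0$ and the points of each $S_i$ are isolated.

The sequence $(v_s)$ is an orbit of $\varphi$. Indeed, for $\xi\in S_i$ the quantity $\varphi(\xi,\xi')+v_s(\xi')$ is at least $-2\lambda_i$ when $\xi'\in S_i$, and at most $-2\lambda_i$ otherwise. So the supremum is attained in $S_i$, and the same is true of the infimum. At $\xi=0$ both extrema are zero.

Lemma 4 and (13) now give a continuous $z$ with $\|g_n\|\ge c_1\epsilon_nn^{-1/2}$ for all $n$. Dividing by $c_1$ proves the first assertion. For the second, take every $\lambda_i=1$, omit the point $0$, and use case (ii) of Lemma 4.

**7. Further discussion.** We record two consequences and what remains open.

COROLLARY 1. *Let $p>0$. The series $\sum\|g_n\|^p$ converges for every continuous $z$ if and only if $p>2$.*

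*Proof.* Use Theorem 1, and Theorem 3 with $\epsilon_n=(\log(n+1))^{-1/2}$.

COROLLARY 2. *Among matrices of arbitrary size with entries in $[-1,1]$, the worst-case number of sweeps needed to make $\|g_n\|\le\epsilon$ is of order $\epsilon^{-2}$ as $\epsilon\to0$. This order is attained by square matrices with $O(\epsilon^{-4})$ rows.*

*Proof.* The upper bound is Theorem 1. For the lower bound take $L=1$ in Lemma 5, with $k$ a small constant multiple of $1/\epsilon$. The set $S$ then has $O(k^4)$ points. In the proof of Lemma 4, keep $S$ in place of $[0,1]$ and allow only $\lambda=\pm1$; the case $\ell=0$ of (6) is proved as before. After division by an absolute constant, this gives a matrix with $2|S|$ rows and entries in $[-1,1]$, for which $\|g_n\|>\epsilon$ whenever $n\le k^2/2$.

In particular, the $O(1/\epsilon)$ bound of [10] cannot hold with a constant independent of the size of the matrix. We also note that, by (5), the sequence $z_n$ does not converge uniformly for the bounded function of Theorem 3.

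We have not tried to optimize the constants, and the best constant in Problem (A) remains undetermined. Our continuous examples come with no control of their smoothness. We do not know whether a better exponent than $\frac12$ holds for Lipschitz functions on the square.

**References**

1. T. Antunović, Y. Peres, S. Sheffield and S. Somersille, *Tug-of-war and infinity Laplace equation with vanishing Neumann boundary condition*, Comm. Partial Differential Equations 37 (2012), 1839–1869.
2. G. Aumann, *Über approximative Nomographie. II*, Bayer. Akad. Wiss. Math.-Nat. Kl. S.-B. (1959), 103–109.
3. R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. 199 (2014), 757–772.
4. S. P. Diliberto and E. G. Straus, *On the approximation of a function of several variables by the sum of functions of fewer variables*, Pacific J. Math. 1 (1951), 195–210.
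5. M. von Golitschek and E. W. Cheney, *On the algorithm of Diliberto and Straus for approximating bivariate functions by univariate ones*, Numer. Funct. Anal. Optim. 1 (1979), 341–363.
6. R. Hanson, *Combinatorial information market design*, Information Systems Frontiers 5 (2003), 107–119.
7. H. Ishii and P.-L. Lions, *Viscosity solutions of fully nonlinear second-order elliptic partial differential equations*, J. Differential Equations 83 (1990), 26–78.
8. W. A. Light and E. W. Cheney, *On the approximation of a bivariate function by the sum of univariate functions*, J. Approx. Theory 29 (1980), 305–322.
9. Y. Peres, O. Schramm, S. Sheffield and D. B. Wilson, *Tug-of-war and the infinity Laplacian*, J. Amer. Math. Soc. 22 (2009), 167–210.
10. V. Voráček and T. Werner, *Convergence of some convex message passing algorithms to a fixed point*, Proc. 41st International Conference on Machine Learning, PMLR 235 (2024); arXiv:2403.07004.
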